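# Geodesically complete Hadamard spaces with a finite-dimensional linear dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone operators on an Hadamard space $X$ take values in the dual $X^*$ of Kakavandi and Amini, and their monotonicity is expressed in the linear span $X^\diamond$ of $X^*$. We determine all geodesically complete Hadamard spaces for which $X^\diamond$ is finite-dimensional or, equivalently, whose squared distance matrices have bounded rank. They are exactly the geodesically complete spaces obtained by finitely many products and one-point unions from intervals, cones over finite spherical buildings, and cones over the real, complex and quaternionic projective spaces and the Cayley plane. No smooth or polyhedral structure is assumed, and the signature of the quasilinearization is unrestricted.

**MSC:** 53C23; 51E24; 51K05; 47H05

**Keywords:** Hadamard space; Quasilinearization; Dual space; Spherical building; Squared distance matrix

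## 1 Introduction

Many problems of convex analysis can be written as an inclusion $0\in A(x)$ with $A$ monotone. To pose such an inclusion in an Hadamard space, one needs a substitute for the dual of a normed space.

In 2008, Berg and Nikolaev [1] studied the quasilinearization

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big)\tag{1.1}$$

and proved that a geodesic space is CAT(0) exactly when (1.1) is always at most $d(a,b)d(x,y)$. In 2010, Kakavandi and Amini [2] defined the dual $X^*$, which can be viewed as the set of functions $t\langle\overrightarrow{ab},\cdot\rangle$ on $X\times X$. An operator $A:X\to2^{X^*}$ is monotone if

$$\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0\qquad(x^*\in Ax,\ y^*\in Ay).\tag{1.2}$$

Khatibzadeh and Ranjbar [3] developed the proximal point algorithm for these operators. Chang, Yao, Wen and Wang [4] combined it with a viscosity implicit rule.

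The difference in (1.2) need not belong to $X^*$, and in [4] combinations $\alpha x^*+\beta y^*$ appear as a notation. They form a vector space $X^\diamond$, the *linear dual* of Chaipunya and Kumam [5]. The space $X$ embeds in $X^\diamond$, where (1.1) becomes a bilinear form and (1.2) becomes classical monotonicity. The only dual identified in [4] is that of a convex set with interior in a Hilbert space. This suggests the following question.

*For which Hadamard spaces is $X^\diamond$ finite-dimensional?*

The closest earlier work on $X^\diamond$ concerns flat spaces. Moslemipour and Roohi [6] showed that $X$ is flat exactly when the elements of its dual act as affine functions. By Schoenberg's theorem [7], the form is positive definite exactly when $X$ embeds isometrically in a Hilbert space. Recently, Kroshnin, Ma and Stepanov [8] related the signatures of squared distance matrices to pseudo-Euclidean embeddings; see also Gomi [9] for finite spaces. We know of no published classification of the Hadamard spaces that have such an embedding.

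In this article we answer the question for all geodesically complete Hadamard spaces (Theorem 3.1). The key observation is that $X$ lies on a family of quadrics in $X^\diamond$, one for each of its points, and that these quadrics make $X$ locally an analytic graph over its tangent cone. We then show that the strongest singularities of a connected space of directions pass to all antipodal points.

This gives access to rigidity theorems of Lytchak [12] and Leeb [13] and to solved cases of the Blaschke conjecture, which are stated in Theorem 2.8. The successive use of [12] and [13] is familiar from rank rigidity; see, for example, Stadler [14]. Related characterizations of buildings and joins among polyhedra are due to Ballmann and Brin [10] and to Charney and Lytchak [11].

## 2 Preliminaries and Hadamard spaces

Our reference for CAT($\kappa$) geometry is [15]. An Hadamard space is *geodesically complete* if every nondegenerate segment extends to a line. Products carry the $\ell^2$ metric. A *wedge* of two spaces is obtained by identifying a point of one with a point of the other.

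Distances in a CAT(1) space $\Sigma$ are truncated at $\pi$, and points at distance $\pi$ are *antipodal*. Local geodesics of length at most $\pi$ are geodesics. The Euclidean cone $C(\Sigma)$, with metric

$$d^2(sp,tq)=s^2+t^2-2st\cos d(p,q),$$

is CAT(0). It is a nontrivial product exactly when $\Sigma$ is a spherical join of two nonempty spaces.

- A *projective space* means $\mathbb KP^n$ with $\mathbb K=\mathbb R,\mathbb C,\mathbb H$ and $n\ge2$, or $\mathbb OP^2$, with its symmetric metric of diameter $\pi$. It has curvature at most $1$ and injectivity radius $\pi$, and is CAT(1).
- Spherical buildings carry their CAT(1) metric. A connected building that is not a join can be regarded as thick and irreducible [16, Sect. 3]. In a thick spherical building any two chambers have a common opposite chamber [17, Chap. 3].

We write $\Sigma_x$ for the space of directions of $X$ at $x$, and $T_x=T_xX=C(\Sigma_x)$ for the tangent cone. The ideal boundary $\partial X$ carries the angular metric $\angle$. The Busemann function $b_\xi$ is normalized to vanish at a base point $o$.

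**Lemma 2.1** ([15, Chaps. II.3, II.8, II.9], [18, Sect. 5]) *Let $X$ be a proper geodesically complete Hadamard space with more than one point, and let $x\in X$.*

1. *$\Sigma_x$ is compact and each of its points is the direction of a ray. The cone $T_x$ is a geodesically complete Hadamard space, and $\log_x:X\to T_x$ is nonexpansive.*
2. *$(\partial X,\angle)$ is a complete CAT(1) space. Comparison angles along two rays from $x$ increase from $\angle_x$ to $\angle$. The direction map $\rho_x:\partial X\to\Sigma_x$ is nonexpansive and onto.*
3. *$X\cup\partial X$ is compact in the cone topology, and $b_\xi$ depends continuously on $\xi$ in this topology. If $x_j\in X$ and $x_j\to\xi$, then $d(x_j,\cdot)-d(x_j,o)\to b_\xi$.*
4. *If $\partial X$ is a join, then $X$ is a nontrivial product.*

**Lemma 2.2** *Let $X$ be an Hadamard space and $V=X^\diamond$. Identify $x\in X$ with $\langle\overrightarrow{ox},\cdot\rangle\in V$.*

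1. *Formula (1.1) extends to a nondegenerate symmetric bilinear form on $V$. The set $X$ spans $V$ and, with $Q(v)=\langle v,v\rangle$,*
$$d^2(x,y)=Q(x-y).\tag{2.1}$$
*The inclusion $X\subset V$ is isometric for the norm $\|v\|=\sup_{x\ne y}|\langle v,x-y\rangle|/d(x,y)$.*
2. *Suppose $X$ lies in some vector space with a symmetric bilinear form satisfying (2.1), and let $W$ be the span of $X-X$. Then $X^\diamond=W/(W\cap W^\perp)$.*

*Proof* The form is well defined because (1.1) is symmetric. It is nondegenerate because the elements of $V$ are functions on $X\times X$. The norm identity follows from the Cauchy–Schwarz inequality. In (2), polarization gives $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\langle b-a,y-x\rangle$. □

In particular, passing to a closed convex subset does not increase $\dim X^\diamond$. Also $(X_1\times X_2)^\diamond=X_1^\diamond\oplus X_2^\diamond$, with $(x_1,x_2)=x_1+x_2$. For a cone we take the apex as $o$. Then $\langle sp,tq\rangle=st\cos d(p,q)$, so dilations are scalar multiplications, and we write $|sp|=s$.

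**Definition 2.3** An Hadamard space is *admissible* if it has more than one point, is geodesically complete, and has a finite-dimensional linear dual. An *admissible link* is a CAT(1) space whose cone is admissible.

Admissible spaces are proper, by Lemma 2.2. Hence an admissible link is compact and finite-dimensional, and has finitely many components. Its local geodesics extend, and each of its points has an antipode.

**Lemma 2.4** *Let $X$ be admissible and $x\in X$. Geodesics have one-sided derivatives in $V$, and these identify $T_x$ with a cone in $V$. The span $V_x$ of $T_x$ is nondegenerate, $T_x$ is admissible, and $T_x^\diamond=V_x$. If $P_x$ is the orthogonal projection onto $V_x$ and $N_x=I-P_x$, then*

$$P_x(y-x)=\log_xy,\qquad Q\big(N_x(y-x)\big)=0\qquad(y\in X).\tag{2.2}$$

*Proof* Let $\gamma$ be a geodesic leaving $x$ in the direction $u$. The first variation formula gives

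$$\lim_{t\downarrow0}t^{-1}\langle\gamma(t)-x,y-x\rangle=d(x,y)\cos\angle_x(u,y).$$

Since the vectors $y-x$ span $V$, the derivative $\gamma'(0+)$ exists and depends only on $u$. We denote it by $u$. Letting $y$ tend to $x$ along a geodesic gives $\langle u,v\rangle=\cos\angle_x(u,v)$.

It follows that $y-x-\log_xy$ is orthogonal to $V_x$. Thus $V=V_x+V_x^\perp$, and the sum is direct because $V$ is nondegenerate. The remaining claims follow from $Q(\log_xy)=Q(y-x)$ and Lemmas 2.1 and 2.2. □

By a *cone* in a vector space we mean a nonempty set stable under multiplication by nonnegative scalars. It need not be convex. Its *rank* is the dimension of its span. We write $D=D_1\oplus D_2$ if $D=D_1+D_2$ and the spans of the cones $D_1,D_2$ are independent.

**Lemma 2.5** *Let $T=C(\Sigma)$ be admissible.*

1. *If $e\in T\cap(-T)$, then $T+\mathbb Re=T$.*
2. *Let $\Pi$ be a self-adjoint idempotent on $T^\diamond$ that maps $T$ nonexpansively into itself. Then $T=F\oplus G$, where $F=\Pi T$ and $G=T\cap\ker\Pi$.*

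*Proof* For $z\in\Sigma$, the Busemann function of the ray $\mathbb R_+z$ is $-\langle z,\cdot\rangle$. Hence $\langle z,\cdot\rangle$ is geodesically concave on $T$ for every $z\in T$.

(1) Let $e\ne0$. The two Busemann functions of the line $\mathbb Re$ have sum zero. Therefore the two rays from any point to the ends of this line form a line. By [15, II.2.14], $T$ splits off the factor $\mathbb Re$.

(2) We may assume $F\ne\{0\}$. As the fixed point set of a nonexpansive map, $F$ is closed and geodesically convex. Moreover,

$$d^2(v,f)=d^2(v,\Pi v)+d^2(\Pi v,f)\qquad(v\in T,\ f\in F).\tag{2.3}$$

If $v$ lies on an extension of a segment of $F$, then $d(v,\cdot)$ has slope one on that segment, and (2.3) forces $v=\Pi v$. So $F$ is geodesically complete. In particular, each $f\in F$ has an *opposite* $f^-\in F$, that is, a vector of the same length with $\langle f,f^-\rangle=-|f|^2$.

Testing with $f=(\Pi v)^-$ shows that $G=\{v\in T:\langle f,v\rangle\ge0\text{ for all }f\in F\}$. So $G$ is closed and geodesically convex. Suppose $v$ lies on an extension of a segment of $G$. The concave function $\langle\Pi v,\cdot\rangle$ vanishes on that segment, so $|\Pi v|^2=\langle\Pi v,v\rangle\le0$. Thus $G$ is also geodesically complete.

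Nonzero vectors $f\in F$ and $g\in G$ span a flat quadrant. For any $f\in F$ and $g\in G$, let $\Psi(f,g)$ be twice their geodesic midpoint. The map $\Psi:F\times G\to T$ preserves the distance to the apex. Concavity, used in each variable, gives

$$\langle\Psi(f,g),\Psi(f',g')\rangle\ge\langle f,f'\rangle+\langle g,g'\rangle.$$

So $\Psi$ does not increase angles.

Next, $\Psi$ sends opposite vectors $(f,g)$ and $(f^-,g^-)$ to opposite vectors. This is clear if $f$ or $g$ is zero. Otherwise the three arcs joining the directions of $f,g,f^-,g^-$ in order form a local geodesic in $\Sigma$, and the directions of the two images bound a subarc of length $\pi$. For any unit vectors $a,b\in F\times G$, there is an opposite $a^-$ with $\angle(a,b)+\angle(b,a^-)=\pi$. The triangle inequality now shows that $\Psi$ preserves angles. So it is an isometric embedding.

Finally, let $v\in T\setminus F$ and $f=\Pi v$. Extend $[f,v]$ to a ray $\sigma$. The convex nonexpansive function $d(\sigma(t),F)$ equals $t$ initially, hence for all $t$. Thus $\Pi\sigma(t)=f$. The ray $\sigma$ is asymptotic to $\mathbb R_+g$ for some $g\in\Sigma$, and $\Pi g=\lim\Pi\sigma(t)/t=0$. By uniqueness of asymptotic rays, $\sigma(t)=\Psi(f,tg)$. So $\Psi$ is onto, and Lemma 2.2 gives $\Psi(f,g)=f+g$. □

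Call a cone $D$ of finite rank *tame* if $D+\mathbb Re=D$ for every $e\in D\cap(-D)$, and *pointed* if $D\cap(-D)=\{0\}$. Admissible cones are tame, and so are direct summands of tame cones. The next lemma uses the standard argument for convex cones.

**Lemma 2.6** *A tame cone has a decomposition*

$$D=L\oplus C_1\oplus\dots\oplus C_r,\tag{2.4}$$

*where $L=D\cap(-D)$ is a subspace and the $C_i$ are nonzero, pointed and indecomposable. The ranks of the $C_i$ do not depend on the decomposition.*

*Proof* After factoring out $L$, we may assume $D$ is pointed. Existence follows by induction on the rank. Suppose $D=A\oplus B=A'\oplus B'$, and write $a\in A$ as $a'+b'$. The $B$-components of $a'$ and $b'$ lie in $D$ and have sum zero, so both vanish. Hence $A=(A\cap A')\oplus(A\cap B')$. Each indecomposable summand of one decomposition therefore lies in a summand of any other, which gives uniqueness. □

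**Definition 2.7** Let $m(D)$ be the largest rank of a summand $C_i$ in (2.4), with $m(D)=0$ if $D$ is a subspace.

This number is invariant under linear isomorphisms, and $m(A\oplus B)=\max\{m(A),m(B)\}$.

**Theorem 2.8** *The following rigidity results hold.*

1. ([12]) *Let $\Sigma$ be a finite-dimensional geodesically complete CAT(1) space. If a nonempty proper closed subset of $\Sigma$ contains all antipodes of its points, then $\Sigma$ is a join or a spherical building.*
2. ([19–21]) *A closed connected Riemannian manifold with curvature at most $1$, whose injectivity radius and diameter both equal $\pi$, is a unit sphere or a projective space.*
3. ([13]) *A proper geodesically complete Hadamard space whose Tits boundary is a connected thick irreducible spherical building is a Riemannian symmetric space or a Euclidean building.*
4. ([22, Sect. 4]) *In an irreducible Euclidean building of dimension at least two with thick boundary, either some point lies in every apartment, or the thick points form a cobounded set. Here a point is thick if every wall through it is an intersection of three apartments.*

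Statement (2) combines two results on Blaschke manifolds of dimension at least two. If the manifold is not simply connected, it is doubly covered by a Blaschke sphere. That sphere is round by work of Green, Berger, Kazdan, Weinstein and Yang [19, Chap. 5 and Appendix D], [20]. If it is simply connected, every geodesic has a conjugate point at distance $\pi$ [19, Chap. 5], and the theorem of Shankar, Spatzier and Wilking [21] applies.

## 3 The main results

Let $\mathcal C$ be the smallest class of metric spaces that is closed under isometries, products of two spaces and wedges, and that contains

- the closed intervals of $\mathbb R$, bounded or not;
- the Euclidean cones over finite spherical buildings;
- the Euclidean cones over projective spaces.

**Theorem 3.1** *For a geodesically complete Hadamard space $X$, the following are equivalent:*

(i) *$X^\diamond$ is finite-dimensional;*

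(ii) *the matrices $(d^2(x_i,x_j))$, over all finite families in $X$, have bounded rank;*

(iii) *there is a map $\iota$ from $X$ to a finite-dimensional vector space with a quadratic form $Q$ such that $d^2(x,y)=Q(\iota x-\iota y)$;*

(iv) *$X\in\mathcal C$.*

*Suppose these conditions hold, and that $X$ has more than one point, has no cut point and is not a nontrivial product. Then $X$ is the cone over a projective space or over a finite thick irreducible spherical building of dimension at least one.*

*Proof* **(I)** *Conditions* (i)–(iii) *are equivalent and follow from* (iv).

Lemma 2.2 gives (i)⇒(iii), and expanding $Q(\iota x-\iota y)$ gives (iii)⇒(ii). Under (ii), the functions $d^2(a,\cdot)$ span a finite-dimensional space, so (i) follows from (1.1).

Condition (ii) holds for subsets of Euclidean spaces and is preserved by products. It also holds whenever $X$ has a finite cover by sets $Y_i$ such that $d^2$ has finite rank on each $Y_i\times Y_j$. This handles wedges, since across the gluing point $w$ the squared distance is $(d(x,w)+d(w,y))^2$. It also handles cones over finite buildings, since the cones over any two chambers lie in a common flat.

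Finally, represent the points of a projective space by Hermitian idempotent matrices of trace one. Then $\cos d(p,q)=2\operatorname{Re}\operatorname{tr}(pq)-1$, so the cone satisfies (ii).

A point is a degenerate interval, so it remains to study admissible spaces.

**(II)** *An admissible space $X$ is locally an analytic graph over its tangent cone.*

Fix $y\in X$. By (2.2), each quadratic polynomial

$$q_x(z)=Q\big(N_x(z-x)\big),\qquad x\in X,$$

vanishes on $X$. Its differential at $y$ is $2\langle N_x(y-x),\cdot\rangle$. We claim that the common kernel of these differentials is $V_y$. The kernel contains $T_y$, and hence $V_y$.

Conversely, let $w$ lie in the kernel. For a unit speed geodesic $\gamma$ from $y$, put $g(t)=\langle w,\gamma(t)-y\rangle$. With $x=\gamma(t)$ we have

$$N_x(y-x)=y-\gamma(t)+t\gamma'(t-),$$

so $g(t)=tg'(t-)$. Since $g$ is Lipschitz, $g(t)/t$ is constant. Thus $w$ is orthogonal to $\gamma(t)-y-t\gamma'(0+)=N_y(\gamma(t)-y)$. These vectors span $V_y^\perp$, so $w\in V_y$, as claimed.

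Choose $\dim V_y^\perp$ of the polynomials $q_x$ with independent differentials at $y$. By the implicit function theorem, their common zero set near $y$ is parametrized by

$$\exp_y(v)=y+v+h(v),\tag{3.1}$$

where $h$ is an analytic map from a neighborhood of $0$ in $V_y$ to $V_y^\perp$, with $h(0)=0$ and $Dh(0)=0$. This zero set contains a ball $B(y,\varepsilon)$ of $X$. The map $\log_y=P_y(\cdot-y)$ sends that ball onto the $\varepsilon$-ball of $T_y$. Hence (3.1) is a homeomorphism between the two balls, inverse to $\log_y$.

We record three consequences.

(a) The cone $T_y$ is the tangent cone of the set $X\subset V$ in the usual sense: it consists of the limits of $(y_j-y)/t_j$ with $y_j\in X$ and $t_j\downarrow0$. This holds at every point of every admissible space, including $T_y$. So the differential of (3.1) gives a linear isomorphism

$$T_v(T_y)\cong T_{\exp_yv}\qquad(v\in T_y,\ |v|<\varepsilon).\tag{3.2}$$

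(b) Call $y$ *regular* if $T_y=V_y$, or equivalently if $\Sigma_y$ is a unit sphere, and *singular* otherwise. Near a regular point, $X$ is an analytic submanifold of $V$ on whose tangent spaces $Q$ is positive definite. By (2.1), lengths of curves there are Riemannian lengths. So the regular points form an open set on which $X$ is locally a Riemannian manifold.

(c) For a component $Z$ of $\Sigma_y$, let $X_Z$ consist of $y$ and the points whose direction at $y$ lies in $Z$. This direction varies continuously along any segment that misses $y$. Hence each $X_Z$ is closed and convex, and $X$ is the wedge of these finitely many sets. A small punctured ball about $y$ in $X_Z$ is homeomorphic to $Z\times(0,\varepsilon)$. Thus $y$ is a cut point exactly when $\Sigma_y$ is disconnected.

**(III)** *The behavior of $m$ on an admissible cone.*

Let $T$ be an admissible cone. If $T=A\oplus B$, then

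$$T_{a+b}T=T_aA\oplus T_bB\qquad(a\in A,\ b\in B).\tag{3.3}$$

The inclusion from left to right follows by projection. Conversely, a tangent vector of either summand is tangent to $T$ at $a+b$, so it is the right derivative of a curve in $T$. Projecting two such curves to $A$ and $B$ and adding them gives the other inclusion.

Decompose $T$ as in (2.4), and write $v_i$ for the $C_i$-component of $v\in T$. If $v_i=0$, then $T_{v_i}C_i=C_i$. If $v_i\ne0$, then $T_{v_i}C_i$ contains the line $\mathbb Rv_i$, so $m(T_{v_i}C_i)<\operatorname{rank}C_i$. Therefore $m(T_vT)\le m(T)$ and, when $m(T)>0$,

$$m(T_vT)=m(T)\iff v_i=0\ \text{ for some } i \text{ with }\operatorname{rank}C_i=m(T).\tag{3.4}$$

We also claim that, for antipodal unit vectors $u,u'\in T$,

$$u_i=0\ \Longrightarrow\ u_i'=0.\tag{3.5}$$

Apply Lemma 2.4 to $T$ at $u$. The segment $[u,u']$ passes through the apex, so $P_u(u'-u)=-2u$. Since $u_i=0$, we have $C_i\subset T_uT$, and so $P_uu_i'=u_i'$. The point $u'-u_i'$ belongs to $T$. Hence

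$$-2u-u_i'=\log_u(u'-u_i')\in T_uT.$$

By (3.3), the $i$th component $-u_i'$ of this vector lies in $C_i$. As $C_i$ is pointed, $u_i'=0$.

**(IV)** *Two points in one component of an admissible link are joined by a geodesic of length at most $\pi$.*

A component is a compact geodesic space for its length metric. If its diameter in that metric exceeded $\pi$, there would be a path $\gamma$ on $[0,\pi+\varepsilon]$, with $0<\varepsilon<\pi$, such that

$$\langle\gamma(s),\gamma(t)\rangle=\cos\min\{|t-s|,\pi\}.$$

For $s\in(0,\varepsilon)$, this function of $t\in(\pi,\pi+\varepsilon)$ fails to be $C^2$ exactly at $t=s+\pi$. The vectors $\gamma(s)$, $0<s<\varepsilon$, would therefore be linearly independent, which is impossible.

**(V)** *Tangent cones at antipodal points have a common summand.*

Let $\Sigma$ be a connected admissible link, and work in $C(\Sigma)$. For $p\in\Sigma$ we have $T_p=\mathbb Rp\oplus S_p$, where $S_p=T_p\cap p^\perp$ is the tangent cone of $\Sigma$ at $p$. The cone $S_p$ is admissible. Let $R_p$ be the orthogonal projection onto its span.

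By (2.2), $R_p$ maps $C(\Sigma)$ nonexpansively into $S_p$, and

$$R_pz=\sin d(p,z)\cdot w\qquad(z\in\Sigma),\tag{3.6}$$

where $w$ is the direction in $\Sigma$ from $p$ to $z$. The right side is read as zero when $d(p,z)\in\{0,\pi\}$.

Let $q$ be antipodal to $p$. Let $F_p\subset S_p$ be the cone generated by the initial directions of the geodesics from $p$ to $q$, and define $F_q$ symmetrically. These cones are nonzero by (IV). We claim that there are cones $G_p,G_q$ such that

$$S_p=F_p\oplus G_p,\qquad S_q=F_q\oplus G_q,\qquad F_p\cong F_q\ \text{ linearly}.\tag{3.7}$$

Let $\gamma$ be a geodesic of $\Sigma$ leaving $q$ in the direction $v$. Since $R_pq=0$, we have $R_pv=\lim_{t\downarrow0}R_p\gamma(t)/t$. Passing to such limits shows that $R_p$ maps $S_q$ nonexpansively into $S_p$.

If $R_pv\ne0$, then by (3.6) its direction is the limit of the initial directions of the geodesics $[p,\gamma(t)]$. A subsequence of these geodesics converges to a geodesic from $p$ to $q$. Thus $R_pS_q\subset F_p$, and symmetrically $R_qS_p\subset F_q$.

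If $\gamma$ itself runs from $q$ to $p$, then (3.6) shows that $R_pv$ is the initial direction of the reversed geodesic. So $R_p$ and $R_q$ are mutually inverse between $F_q$ and $F_p$.

It follows that $R_pR_q$ is a self-adjoint idempotent on the span of $S_p$, mapping $S_p$ nonexpansively onto $F_p$. Lemma 2.5(2), applied at $p$ and at $q$, proves (3.7).

**(VI)** *Classification of admissible links.*

Let $\Sigma$ be a connected admissible link. Call $p\in\Sigma$ singular if it is singular in $C(\Sigma)$.

Suppose first that $\Sigma$ has no singular point. By (II)(b) it is a closed Riemannian manifold, being a regular level set of $Q$ on the punctured cone. It is CAT(1), so its curvature is at most $1$ and its injectivity radius is at least $\pi$. By (IV), its Riemannian diameter is at most $\pi$. Theorem 2.8(2) shows that $\Sigma$ is a unit sphere or a projective space.

Now suppose that $\Sigma$ has a singular point, and put

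$$M=\max_{p\in\Sigma}m(T_p)>0,\qquad\Lambda=\{p\in\Sigma:m(T_p)=M\}.$$

We show that *$\Lambda$ is a proper closed subset containing all antipodes of its points.*

If a geodesic $\gamma$ of $\Sigma$ leaves $p$ in the direction $w$, then $\gamma(t)/\cos t=\exp_p(w\tan t)$ for small $t$. By (3.2),

$$m(T_{\gamma(t)})=m(T_w(T_p))\le m(T_p)\qquad(0<t<\delta),\tag{3.8}$$

where $\delta$ depends only on $p$. Hence $\Lambda$ is closed. For $p\in\Lambda$, choose $w$ with all components $w_i$ nonzero. Then (3.4) and (3.8) show that $\Lambda\ne\Sigma$.

Next, a geodesic with a nondegenerate initial segment in $\Lambda$ stays in $\Lambda$. Otherwise, let $x$ be the end of its maximal initial segment in $\Lambda$. Let $u$ and $u'$ be the backward and forward directions at $x$. By (3.8) and (3.4), $u_i=0$ for some summand $C_i$ of $T_x$ of rank $M$. By (3.5), also $u_i'=0$. So the geodesic continues in $\Lambda$ beyond $x$, a contradiction.

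Let $p\in\Lambda$ and let $q$ be any antipode of $p$. In (3.7), either $m(F_p)=M$ or $m(G_p)=M$.

- If $m(F_p)=M$, then $m(T_q)\ge m(F_q)=M$, so $q\in\Lambda$.
- If $m(G_p)=M$, take a geodesic from $p$ to $q$. Its direction $w$ lies in $F_p$, so $G_p$ is a summand of $T_w(T_p)$ by (3.3). The geodesic therefore has an initial segment in $\Lambda$, and again $q\in\Lambda$.

By Theorem 2.8(1), $\Sigma$ is a join or a spherical building. A compact building is finite, and a unit sphere of positive dimension is a join. We have proved the following.

(∗) *A connected admissible link is a join, a projective space, or a finite thick irreducible spherical building of dimension at least one.*

We shall also use the following consequence.

(∗∗) *An admissible link that is not a unit sphere contains three pairwise antipodal points.*

Here $S^0$ counts as a sphere. For a disconnected link, points in different components are antipodal, and a component with more than one point contains an antipodal pair. In a projective space, take three orthogonal points. In a thick irreducible building, take the centers of three pairwise opposite chambers. In a join, some factor is not a sphere, and we use induction on $\dim C(\Sigma)^\diamond$.

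**(VII)** *If $X$ is admissible, then $\partial X$ is an admissible link. It is connected if $X$ has no cut point.*

Let $x_j\to\xi\in\partial X$. By (1.1) and Lemma 2.1(3),

$$\langle x_j,y\rangle/d(o,x_j)\to-b_\xi(y)\qquad(y\in X).$$

So $x_j/d(o,x_j)$ converges to a vector of $V$, again denoted by $\xi$, which depends continuously on the boundary point. Using Lemma 2.1(2), we obtain

$$\langle\xi,y\rangle=-b_\xi(y),\qquad\langle\xi,\eta\rangle=\cos\angle(\xi,\eta).\tag{3.9}$$

Thus $\angle$ induces the cone topology, and $C(\partial X)\subset V$ has a finite-dimensional linear dual.

The points of $C(\partial X)$ are exactly the limits of sequences $x_j/r_j$ with $x_j\in X$ and $r_j\to\infty$. Given two such points, approximate them in $X/j$ and extend the approximating segments to lines. By the Arzelà–Ascoli theorem, a subsequence converges to a line of $C(\partial X)$ through the two points. So $\partial X$ is an admissible link.

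Suppose $X$ has no cut point, so that every $\Sigma_x$ is connected. Assume that $\partial X$ is the disjoint union of nonempty compact sets $U_1$ and $U_2$. Let $X_i$ be the union of the rays from $o$ to $U_i$. These sets are closed and cover $X$. Their intersection $D$ contains $o$ and is compact, since an unbounded sequence in $D$ would accumulate in $U_1\cap U_2$. Small punctured balls about $o$ are connected and meet both $X_i$, so $D\ne\{o\}$.

Choose $x\in D$ farthest from $o$, and let $u\in\Sigma_x$ point to $o$. There are rays from $o$ through $x$ to $U_1$ and to $U_2$. Their forward directions $u_1,u_2$ at $x$ are antipodal to $u$. By (IV), a geodesic $c$ of length at most $\pi$ joins $u_1$ to $u_2$. Every point of $c$ is within $\pi/2$ of an antipode of $u$, and hence at least $\pi/2$ from $u$. For small $\delta>0$, it follows that

$$d^2\big(o,\exp_x(\delta c(t))\big)\ge d^2(o,x)+\delta^2.$$

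The path $\exp_x(\delta c)$ thus joins $X_1$ to $X_2$ without meeting $D$, a contradiction.

**(VIII)** *If $X$ is admissible, has no cut point and is not a nontrivial product, then it is one of the cones in the last assertion of the theorem.*

By (VII), (∗) and Lemma 2.1(4), $\partial X$ is a projective space or a finite thick irreducible building of dimension at least one. It suffices to find $x\in X$ for which $\rho_x$ is an isometry. Indeed, comparison angles along any two rays from $x$ are then constant by Lemma 2.1(2), so $X$ is isometric to $C(\partial X)$.

*Case 1: $\partial X$ is a building.* It is not a topological sphere, so $X$ is not a symmetric space. By Theorem 2.8(3), $X$ is a Euclidean building. An apartment is determined by its boundary, so there are only finitely many apartments. Each thick point is the intersection of the walls through it, and hence an intersection of apartments. So there are only finitely many thick points.

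By Theorem 2.8(4), some point $x$ lies in every apartment. Any two ideal points lie in the boundary of an apartment, so $\rho_x$ is an isometry.

*Case 2: $\partial X=\mathbb KP^n$.* The singular set of $X$ is closed. It is nonempty, since otherwise $X$ would be an Hadamard manifold and $\partial X$ a topological sphere.

We claim that the singular set is bounded. If $x$ is singular, (∗∗) provides three rays from $x$, any two of which form a line. Their ends $\eta_1,\eta_2,\eta_3$ are pairwise antipodal. For $i\ne j$, the function $b_{\eta_i}+b_{\eta_j}$ attains its minimum at $x$, so (3.9) gives $\langle\eta_i+\eta_j,x\rangle\ge0$.

If there were an unbounded sequence of singular points, we could divide by $d(o,x)$ and pass to a limit. This would give $\xi\in\partial X$ and pairwise antipodal points $\eta_1,\eta_2,\eta_3$ with

$$\cos\angle(\eta_i,\xi)+\cos\angle(\eta_j,\xi)\ge0\qquad(i\ne j).$$

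Together with the triangle inequality, this forces $\angle(\eta_i,\xi)=\pi/2$ for all $i$. The geodesic from $\eta_1$ to $\xi$ would then continue both to $\eta_2$ and to $\eta_3$. This is impossible in a Riemannian manifold, and the claim follows.

Now take the base point $o$ to be regular, and let $x$ be a singular point farthest from $o$. Let $u\in\Sigma_x$ point to $o$, and put

$$H=\{w\in\Sigma_x:\angle_x(u,w)\ge\pi/2\}.$$

On a ray from $x$ with direction in $H$, every point other than $x$ is farther from $o$, and so is regular. By (II), there is exactly one such ray for each $w\in H$. By compactness,

$$\rho_x:\rho_x^{-1}(H)\to H\quad\text{is a homeomorphism}.\tag{3.10}$$

By (3.2), $H$ contains no singular point of the link $\Sigma_x$. This link is connected, being an image of $\partial X$. If it had a singular point, its set $\Lambda$ from (VI) would contain an antipodal pair, one member of which would lie in $H$. So $\Sigma_x$ has no singular point. It is not a unit sphere, because $x$ is singular. By (VI), it is a projective space $\mathbb K'P^{n'}$.

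Since $H$ has interior points, (3.10) shows that $\partial X$ and $\Sigma_x$ have the same dimension. Put $k=\dim_{\mathbb R}\mathbb K$ and $k'=\dim_{\mathbb R}\mathbb K'$. The mod $2$ cohomology rings of $\partial X$ and $\Sigma_x$ are generated by classes $a$ and $a'$ of degrees $k$ and $k'$.

The antipodes of $u$ form a projective hyperplane $Y\cong\mathbb K'P^{n'-1}$ contained in $H$. As $n'\ge2$, the class $a'$ restricts nontrivially to $Y$. By (3.10), the inclusion of $Y$ factors as $\rho_x\circ s$ with $s:Y\to\partial X$ continuous. Hence $s^*\rho_x^*a'\ne0$.

In particular $\rho_x^*a'$ is a positive power of $a$, so $k\le k'$. It also follows that $s^*a\ne0$, so $k\ge k'$. Thus $\mathbb K=\mathbb K'$ and $n=n'$. A nonexpansive surjection between isometric compact metric spaces is an isometry, so $\rho_x$ is an isometry.

**(IX)** *Every admissible space belongs to $\mathcal C$.*

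We first show that an admissible space $X$ is an iterated wedge of finitely many closed convex subsets, each of which is an interval or an admissible space without cut points.

Say that $x$ has *type one* if $\Sigma_x=S^0$, and *type two* if $\Sigma_x$ is connected. Let $E$ be the set of the remaining points.

Let $y=\exp_xv$ with $v\ne0$ small. By (3.2), $T_y$ contains a linear line, and so it splits off a factor $\mathbb R$ by Lemma 2.5(1). Thus $y$ has type one if $v/|v|$ is isolated in $\Sigma_x$, and type two otherwise. It follows that $E$ is closed and discrete, and that the points of each type form an open set.

The set $E$ is also bounded. Let $x\in E\setminus\{o\}$ and let $u\in\Sigma_x$ point to $o$. Then $u$ has two antipodes that are antipodal to each other. Indeed, if there are at least two points outside the component of $u$, there is an antipodal pair among them. If there is only one, take that point and an antipode of $u$ within its own component.

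So two rays from $o$ pass through $x$ and have antipodal ends. Along an unbounded sequence of such points $x$, the two ends would subconverge to the same point. This contradicts the continuity of $\angle$ in the cone topology. Hence $E$ is finite.

Cut $X$ successively at the points of $E$, as in (II)(c). This exhibits $X$ as an iterated wedge of finitely many closed convex sets $Y$. At a point $y\in Y\cap E$, the space of directions of $Y$ is a single component of $\Sigma_y$. Small punctured balls about $y$ in $Y$ are connected, so $Y\setminus E$ is connected. All its points therefore have the same type.

- If they have type one, each of these components is a single point. By (II), $Y$ is a one-dimensional manifold, possibly with boundary. Being an Hadamard space, it is a closed interval.
- If they have type two, each of these components has more than one point, and so contains an antipode of each of its points. Geodesics of $Y$ then extend within $Y$, so $Y$ is admissible. All its spaces of directions are connected, so it has no cut point.

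We finish by induction on $\dim X^\diamond$. Each piece $Y$ of the second kind satisfies $\dim Y^\diamond\le\dim X^\diamond$. By (VIII), it is one of the cones generating $\mathcal C$ or a nontrivial product. In the latter case both factors are admissible and have linear duals of strictly smaller dimension, so they belong to $\mathcal C$. Thus every piece belongs to $\mathcal C$, and so does $X$. □

*Remark 3.2* Geodesic completeness cannot be omitted. Let $B$ be a closed ball of radius $1/2$ in the round two-sphere of radius $3$. Then

$$\cos d(p,q)=4c^3-3c,\qquad c=\cos\big(d(p,q)/3\big),$$

and $c$ is bilinear in $p,q\in\mathbb R^3$. So $C(B)$ is an Hadamard space with a finite-dimensional linear dual. It has no cut point and is not one of the generators of $\mathcal C$. It is not a nontrivial product either, because $\operatorname{diam}B<\pi/2$. Hence $C(B)\notin\mathcal C$.
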